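# Two-Point Search Is Nearly Optimal for Nonsmooth Zeroth-order Optimization, Even Without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods train a model from forward passes alone. Their theory usually assumes a smooth loss, which networks with ReLU or max-pooling layers do not have. For a $G$-Lipschitz loss on $\mathbb R^d$ with initial gap $\Delta$, a two-point method finds a $(\delta,\epsilon)$-Goldstein stationary point in $O(dG^2\Delta\delta^{-1}\epsilon^{-3})$ evaluations. When evaluations are exact, the best known lower bound is smaller by a factor of at least $G^2/\epsilon^2$. We prove that every randomized algorithm needs

$$\tilde\Omega\left(\frac{\Delta}{\delta\epsilon}\cdot d\cdot\min\Big\{d,\frac{G^2}{\epsilon^2}\Big\}\right)$$

exact evaluations, once $d$, $G/\epsilon$ and $\Delta/(\delta\epsilon)$ exceed a polylogarithmic threshold. The two-point rate is therefore optimal in all parameters, up to logarithms, when $d\ge G^2/\epsilon^2$. The same construction settles the first-order complexity in this range. We also give an algorithm that uses $\tilde O(d^3\Delta\delta^{-1}\epsilon^{-1})$ evaluations, so the optimal dependence on accuracy changes from $\epsilon^{-3}$ to $\epsilon^{-1}$ in low dimension.

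## 1 Introduction

Backpropagation through a large model needs much more memory than inference does. This has renewed interest in methods that update the parameters by comparing the loss at two perturbed points [1, 2]. The cost of such a method is its query complexity, the number of function values that it requests.

Pang and Zhou [2] analyze their Stochastic Two-Point method (S2P) with exact function values. They derive $O(d/\epsilon^2)$ bounds under $L$-smoothness and under $(L_0,L_1)$-smoothness, a weaker assumption meant to describe deep models better. Both assumptions require a differentiable loss, and several architectures in their experiments are not differentiable. We ask what forward-only optimization costs when smoothness is dropped altogether.

The standard target in this setting is a Goldstein stationary point [3, 4], where some average of nearby gradients is small. Kornowski and Shamir [5] reach one with a two-point estimator in $O(dG^2\Delta\delta^{-1}\epsilon^{-3})$ evaluations. Their method tolerates stochastic evaluations, and the known lower bounds of this order rely on noise [6, 7]. An exact value is a real number, and an algorithm may interpolate, difference or bisect such numbers to any precision. For exact values, the best lower bound is $\Omega(d\min\{\Delta/(\delta\epsilon),G^2/\epsilon^2\})$, due to Xia and Yuan [6]. They pose the remaining gap as an open problem, and also ask whether the linear dependence on $\Delta$ is necessary.

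Our contributions are as follows.

- We prove the lower bound stated in the abstract against all randomized algorithms, with unrestricted queries, memory and computation (Theorem 3.7). For $d\ge G^2/\epsilon^2$, this answers both questions up to logarithmic factors.
- We prove the corresponding bound, smaller by a factor $d$, for algorithms that also receive exact subgradients. The rate $\delta^{-1}\epsilon^{-3}$ was known to be necessary for zero-respecting algorithms [8].
- We give an algorithm for low dimension that uses $\tilde O(d^3\Delta/(\delta\epsilon))$ values (Theorem 3.11). To our knowledge, the best earlier bounds polynomial in $d$ for general Lipschitz functions scale as $\delta^{-1}\epsilon^{-2}$, even with gradients [9].

## 2 Related work

Random search and direct search have $O(d/\epsilon^2)$ guarantees for smooth nonconvex objectives [10, 11, 2], and this rate is optimal in high dimension [6]. Zhang et al. [4] began the finite-time study of Goldstein stationarity. The first-order rate $\delta^{-1}\epsilon^{-3}$ is attained with exact gradients [4, 9] and with stochastic ones [12]. Zeroth-order rates were improved successively in [13, 14, 5].

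The stochastic zeroth-order lower bound of [7] restricts queries to a ball. That of [6] is global and matches [5] when $\Delta\epsilon/\delta\le G^2$, with partial extensions to larger gaps. Both use smooth hard instances. For convex functions, near-quadratic lower bounds from exact values appear in [15, 16]. They concern suboptimality on a ball and do not give the product of factors proved here.

We borrow several ideas. Maxima of linear forms as hard instances go back to Nemirovski and Yudin [17]. Hiding a chain behind random directions follows Carmon et al. [18]. Our information bound adapts the rectangle property of communication protocols, used to bound Fisher information in [19], and passes to mutual information as in [20]. The algorithm combines cutting planes in the space of directions [9] with the decomposition of variance along a Brownian path, as used in [21].

## 3 Query Complexity without Smoothness

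We first build a function that hides one descent direction. We then chain many copies of it to obtain the lower bound, and finally turn to low dimension.

We write $|\cdot|$ for the Euclidean norm and $f'(z;e)$ for the one-sided directional derivative. Set $[s]_a^b=\min\{b,\max\{a,s\}\}$ and $[s]=[s]_0^1$. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides powers of

$$\Lambda=\log_2\frac{4dG\Delta}{\delta\epsilon^2}.$$

**Definition 3.1.** Let $\partial f$ be the Clarke subdifferential, and let $\partial_\delta f(z)=\operatorname{conv}\bigcup_{|z'-z|\le\delta}\partial f(z')$. The point $z$ is **$(\delta,\epsilon)$-stationary** if $\partial_\delta f(z)$ contains a vector of norm at most $\epsilon$.

**Assumption 3.2.** The function $f:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz, and $f(0)-\inf f\le\Delta$.

We take $\epsilon\le G$ and $\delta\epsilon\le\Delta$, since otherwise the origin is stationary. A *value query* returns $f(z)$ exactly. A *first-order query* also returns an element of $\partial f(z)$ chosen by the oracle. Our oracle returns the lexicographic gradient (Appendix A), which is $\nabla f(z)$ wherever that exists. Algorithms are arbitrary measurable randomized rules.

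### 3.1 A Mask for One Direction

Let $J$ be a sufficiently large integer. Fix

$$N=2^J,\quad \eta=J^{-6},\quad \xi=J^{-11},\quad \delta_0=J^{-13},\quad 0<\sigma\le J^{-7},\quad J^{14}\le D\le2^{J/2},$$

and put $W=1+4\sigma\sqrt D$.

A **mask** on $\mathbb R^D$ is generated by independent vectors $v\sim\mathcal N(0,I/D)$ and $g_{n,i}\sim\mathcal N(0,I)$, for $1\le n<N$ and $0\le i\le N$. We call $n$ the class of $g_{n,i}$. Define

$$a_{n,i}=v+\sigma g_{n,i},\qquad r_n(y)=\max_{1\le i\le N}|\langle a_{n,i}-a_{n,0},y\rangle|,\qquad S_n=\max_{n\le n'<N}r_{n'},$$

$$\rho(y)=\max\{1,|y|\},\qquad \nu=\max\{\rho,S_1\},\qquad \|e\|_g=\sigma\max_{n,i}|\langle g_{n,i},e\rangle|.$$

Each form $\langle a_{n,0},y\rangle$ has the correct slope along $v$ and reveals little about $v$. However, it is large in some directions, and we need a function of small amplitude that can be switched on and off. The quantity $r_n$ detects when the form is large, and we then pass to a later class.

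To do so, we define $\Psi_I$ for the dyadic intervals $I\subseteq\{1,\dots,N\}$. At the leaves,

$$\Psi_{\{n\}}(y)=\langle a_{n,0},y\rangle\quad(n<N),\qquad \Psi_{\{N\}}(y)=\langle v,y\rangle.$$

Suppose $I$ has depth $h$, where the root has depth 1. Let its halves be $I_0,I_1$, and let $n=\max I_0$. Set

$$\lambda_I=[S_n/\rho-2h],\qquad \Psi_I=(1-\lambda_I)\Psi_{I_0}+\lambda_I\Psi_{I_1}.\tag{1}$$

Let $\Psi$ be the function at the root. Let $\Psi^\circ$ be the same function with the last leaf replaced by zero.

Call the mask **regular** if $\frac12\le|v|\le2$ and, for all $n,i$,

$$|g_{n,i}|\le2\sqrt D,\qquad |\langle g_{n,i},v\rangle|\le J,\qquad \Big|\frac1N\sum_{i=1}^Ng_{n,i}\Big|\le1.$$

By Gaussian tail bounds, regularity fails with probability $e^{-\Omega(J^2)}$.

**Lemma 3.3 (Amplitude and slope).** For a regular mask and all $y,e$:

1. $|\Psi(y)|\le3J\rho(y)$.
2. $|\Psi'(y;e)-\langle v,e\rangle|=O(J^3)\big(\|e\|_g+|\rho'(y;e)|\big)$.
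3. $\|e\|_g\le\min\{W|e|,3\nu(e)\}$ and $\|v\|_g\le\eta$.
4. The function $\nu$ is convex, $W$-Lipschitz, and at most $W$ on the unit ball. Also $|\nu'(y;e)|\le\max\{|\rho'(y;e)|,2\|e\|_g\}$.

We say that $y$ **solves** the mask if $|\langle v,y\rangle|\ge\eta\rho(y)$ or $r_{N-1}(y)\ge\rho(y)$. If $y$ does not solve it, then $\Psi=\Psi^\circ$ near $y$.

**Lemma 3.4 (Cost of one mask).** Let $q=1$ for value queries and $q=D+1$ for first-order queries, and let

$$Q=\Big\lfloor\frac{\sigma^2D^2}{qJ^{15}}\Big\rfloor.$$

If an algorithm makes $Q$ queries to the pair $(\Psi^\circ,\nu)$, the probability that one of them solves the mask is at most $1/10$.

Both lemmas are proved in Appendix B.1.

### 3.2 A Chain of Masks

We now force the algorithm to solve $T-1$ masks in turn, where $T=2^H$ and $1\le H\le J$. The chain will cost only a power of $J$ in the dimension and the Lipschitz constant. This allows arbitrarily long chains.

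The variable is $z=(x,y)$, where $x=(x_1,\dots,x_H)$ and each of $x_1,\dots,x_H,y$ lies in $\mathbb R^D$. Stage $t\in\{1,\dots,T-1\}$ consists of an independent mask, whose objects carry the subscript $t$, and an independent uniform unit vector $u_t$.

Consider the dyadic intervals of $\{0,\dots,T-1\}$. Label an interval of length $2^j\ge2$ by the first element $t$ of its right half, and write $j(t)=j$. Each stage labels exactly one interval. Put $R_j=2^{j+4}$ and $E_j=4jR_j$.

For $0\le s<T$, define the **checkpoint** $p_s$ block by block. Let $t$ label the interval of length $2^j$ that contains $s$. Block $j$ of $p_s$ is $R_ju_t$ if $s\ge t$, and is zero otherwise. Distinct checkpoints are at least 32 apart, and $p_s$ depends only on $u_1,\dots,u_s$.

For a unit vector $u$, let $\|w\|_u=|\langle u,w\rangle|+|w-\langle u,w\rangle u|$. This norm lies between $|w|$ and $\sqrt2|w|$. With $j=j(t)$, define

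$$\kappa_t(y)=\Big[\frac{|\langle v_t,y\rangle|}{\eta\rho(y)}-1\Big],\qquad \ell_t(z)=\big(R_j-10\delta_0+\xi\kappa_t(y)-\|x_j-R_ju_t\|_{u_t}\big)_+,\qquad w_t=\frac{\ell_t}{R_j+\xi}.$$

Thus $\ell_t$ is a tent around $R_ju_t$. It reaches $x_j=0$ only when $y$ is correlated with $v_t$.

Let $A_I=0$ on single points. For the interval $I$ with label $t$ and length $2^j$, set

$$A_I=3\ell_t+(1-w_t)A_{I_0}+w_t(A_{I_1}+E_{j-1}).\tag{2}$$

With $A$ the function at the root, put $B=\sum_j|x_j|-A$.

**Lemma 3.5 (Descent along the chain).** Suppose that all masks are regular.

1. $B\ge-64JT$, and $|B'(z;e)|=O\big(J^2|e_x|+J^{-3}|e_y|/\rho(y)\big)$.
2. There are nonrandom numbers $b_t$ with $|B(p_{t-1},y)-b_t|\le1$ for all $y$.
3. For each $z=(x,y)$, at least one of the following holds.
   - There is a unit vector $e=(e_x,0)$ with $B'(z';e)\le-\frac12$ whenever $|z'-z|\le2\delta_0$.
   - There is an $s$ with $|x-p_s|\le\frac12$, and either $s=T-1$ or $\kappa_{s+1}(y)<1$.

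The proof is in Appendix B.2.

### 3.3 The Lower Bound

Descent on $B$ stalls at $p_{t-1}$ until mask $t$ is solved. We place that mask at $p_{t-1}$, where it supplies descent along $-v_t$. Let

$$\alpha_t=[4-|x-p_{t-1}|],\qquad \beta_t=[2-|x-p_{t-1}|],$$

$$\chi_t=[3-\nu_t/W],\qquad \omega_t=[\nu_t-W]_0^{3W},\qquad \bar\rho=\min\{\rho,4W\}.$$

The hard function is

$$f=B+J^3\big(|y|-\tfrac14\big)_++\sum_{t=1}^{T-1}\Big(\alpha_t(\bar\rho-1)(B-b_t)+J^3\alpha_t\omega_t+J^{-2}\beta_t\chi_t\Psi_t\Big).\tag{3}$$

The last summand is the mask. Cutting it off could create stationary points, and the other two summands prevent this. The first steepens $B$ where the mask fades in $x$. The second is a wall that supplies radial descent where the mask fades in $y$.

**Lemma 3.6 (No early stationary point).** If all masks are regular, then $f$ is $J^4W$-Lipschitz and $f(0)-\inf f\le J^2T$. Every $(\delta_0,J^{-3})$-stationary point satisfies $|x-p_{T-1}|\le\frac12$.

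**Theorem 3.7 (Query complexity, lower bound).** There is an absolute constant $C$ with the following property. Suppose that

$$\min\Big\{d,\ \frac G\epsilon,\ \frac{\Delta}{\delta\epsilon}\Big\}\ge\Lambda^C.$$

Consider a randomized algorithm that returns a $(\delta,\epsilon)$-stationary point with probability at least $1/2$ for every $f$ satisfying Assumption 3.2. In the worst case it needs at least

$$\Lambda^{-C}\,\frac{\Delta}{\delta\epsilon}\;d\,\min\Big\{d,\frac{G^2}{\epsilon^2}\Big\}$$

value queries. With a first-order oracle, it needs at least

$$\Lambda^{-C}\,\frac{\Delta}{\delta\epsilon}\,\min\Big\{d,\frac{G^2}{\epsilon^2}\Big\}$$

queries.

The proofs are in Appendices B.3 and B.4.

**Remark 3.8 (Optimality of two-point search).** Suppose also that $d\ge G^2/\epsilon^2$. Together with the upper bounds of [5] and [9], Theorem 3.7 gives the complexities

$$\tilde\Theta\Big(\frac{dG^2\Delta}{\delta\epsilon^3}\Big)\ \text{for values},\qquad \tilde\Theta\Big(\frac{G^2\Delta}{\delta\epsilon^3}\Big)\ \text{for subgradients}.$$

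Giving up backpropagation thus costs a factor $d$, up to logarithms. No step-size rule, clipping rule, line search or stored model improves on the two-point rate by more than logarithmic factors.

**Remark 3.9 (Noise and the initial gap).** An exact oracle is a special stochastic oracle, so the theorem also holds in the stochastic model of [5, 6]. In the range of Remark 3.8, noise changes the complexity by at most logarithmic factors. The bound stays linear in $\Delta$ until $\Delta/(\delta\epsilon)$ is exponential in a fixed power of $\min\{d,G/\epsilon\}$.

### 3.4 Level-Set Search in Low Dimension

The rate $\epsilon^{-3}$ cannot persist in low dimension. We show this by searching for a descent direction with cutting planes. Sampled gradients give poor cuts, because the informative gradients may occupy a tiny set. We take our cuts from the indicator of a superlevel set, which is bounded and is monotone along every descent direction.

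Rescale so that $G=\delta=1$, and translate the current point to the origin. For a small absolute constant $c_0$, set

$$\tau_0=c_0(\epsilon/d)^2,\qquad \tau_1=\tau_0^3,\qquad \theta=10^{-4}/\ln(\tau_0/\tau_1).$$

Given $F:\mathbb R^{1+d}\to\mathbb R$, a level $c$, and $\gamma\sim\mathcal N(0,I)$, define

$$P(z,\tau)=\Pr\{F(z+\tau\gamma)>c\},\qquad m(z,\tau)=\mathbb E\big[\gamma\,\mathbf 1\{F(z+\tau\gamma)>c\}\big].$$

Write $m_0$ for the first coordinate of $m$, and let $\phi(m)=m_0+|m|/100$.

**Algorithm 1: Level-set search.** Start with $K=\{v:|v|\le\frac12\}$. Repeat the following trial a prescribed number of times, stopping early if $K$ has volume zero.

1. Let $u$ and $\Sigma$ be the centroid and covariance of $K$. If $f(u)\le f(0)-\epsilon/16$, return $u$.
2. Set $F(s,w)=f(su+\Sigma^{1/2}w)+\epsilon s/8$. Draw $c$ uniformly from $f(0)+[\epsilon/64,3\epsilon/64]$.
3. Take a uniform grid on $[0,1]$ with spacing in $[\theta\tau_0/2,\theta\tau_0]$. Bisect on it, using sample estimates of $P((s,0),\tau_0)$. This gives adjacent points $s<s'$ whose estimates are at most $\frac12$ and greater than $\frac12$, respectively.
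4. Draw $\tau$ log-uniformly from $[\tau_1,\tau_0]$, and draw $Z\sim\mathcal N((s,0),(\tau_0^2-\tau^2)I)$. End the trial if $|Z-(s,0)|>\frac14$.
5. Estimate $m(Z,\tau)$ by a sample mean $\hat m$. If $\phi(\hat m)\ge\theta/2$, replace $K$ by
$$\{v\in K:\langle\hat m,\bar v\rangle\le|\hat m|/10\},\qquad\text{where }\bar v=(1,\Sigma^{-1/2}(v-u)).$$

**Lemma 3.10 (Progress per call).** Let $0<p<1/2$. With suitable numbers of trials and samples, Algorithm 1 uses $d^3\operatorname{polylog}(d/(\epsilon p))$ values. If the origin is not $(1,\epsilon)$-stationary, it returns a point with probability at least $1-p$.

**Theorem 3.11 (Query complexity, upper bound).** Under Assumption 3.2, a $(\delta,\epsilon)$-stationary point can be found with probability at least $2/3$ using $\tilde O(d^3\Delta/(\delta\epsilon))$ value queries.

Both are proved in Appendix C.

## 4 Conclusion

In high dimension, nonsmooth nonconvex optimization from exact function values costs $\tilde\Theta(dG^2\Delta\delta^{-1}\epsilon^{-3})$ queries, and a two-point method attains this cost. A deterministic loss can hide its descent direction behind kinks as effectively as noise does. In low dimension, the Lipschitz constant matters only logarithmically.

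**Future work.** For $d<G^2/\epsilon^2$, the cost per decrease of $\delta\epsilon$ lies between $d^2$ and $\min\{d^3,dG^2/\epsilon^2\}$, up to logarithms. We have not closed this gap.

**Limitation.** The powers of $\Lambda$ are large and have not been optimized. The lower bound is a worst-case statement and does not exclude faster methods for structured losses. Theorem 3.11 counts evaluations only, and we report no experiments.

## A Technical lemmas

We use the following standard facts.

**(F1)** Our hard functions are compositions of convex and smooth functions. Their directional derivatives exist everywhere and obey the chain rule. If $f'(z';e)\le-c|e|$ for some $e\ne0$ and all $|z'-z|\le2\delta$, then every element of $\partial_\delta f(z)$ has norm at least $c$. This holds because Clarke subgradients are convex combinations of limits of gradients.

**(F2)** For convex $\varphi$, we have $\varphi'(w';-w)\le\varphi(w'-w)-\varphi(w')$.

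**(F3)** Compositions of convex and smooth functions have a lexicographic gradient with respect to the standard basis [22]. It is determined locally, belongs to $\partial f$, and equals $\nabla f$ where $f$ is differentiable. For a composition, it is determined by the outer function together with the values and lexicographic gradients of the inner functions. For a maximum of linear forms, it is the lexicographically largest active coefficient vector.

**(F4)** For $v\sim\mathcal N(0,I/D)$ and smooth $p>0$, the log-Sobolev inequality [23] states that
$$\mathbb E\Big[p\ln\frac p{\mathbb Ep}\Big]\le\frac1{2D}\,\mathbb E\frac{|\nabla p|^2}{p}.$$
We also use Fano's inequality. If an event has probability at most $e^{-a}$ under the product of the marginals of $(X,Y)$, then its probability under the joint law is at most $(I(X;Y)+\ln2)/a$.

**(F5)** Let $w$ be uniform on a convex body in $\mathbb R^d$, with mean zero and identity covariance. Then $|w|^2\le d(d+2)$ [24]. Each marginal along a unit vector has density at most 1 and is nonnegative with probability at least $1/e$ [25].

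The next lemma shows that observing maxima says little about a sum, even at infinite precision.

**Lemma A.1 (Selection).** Let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^D$. A deterministic procedure runs for $M$ rounds. In each round it adaptively names a nonempty list of items, with distinct labels from a fixed ordered set of size $L$. Each item has a key in $\mathbb R^q$ that is an affine, possibly constant, function of a single $g_i$. The procedure observes the lexicographically largest pair (key, label). Its transcript $\mathcal T$ satisfies

$$\mathbb E\Big|\mathbb E\Big[\sum_ig_i\,\Big|\,\mathcal T\Big]\Big|^2\le4M\ln L+2(Mq+1).$$

*Proof.* We first show that the $g_i$ are independent given $\mathcal T$. Suppose they are independent given the earlier rounds. Let $X_i$ be the largest pair among the items belonging to $g_i$. The new observation is $\max_iX_i$, and its label identifies the maximizing index. It conditions that vector on its own $X_i$, and conditions each other vector on its $X_i$ being below the observed pair. Independence is therefore preserved.

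Let $\mu_i=\mathbb E[g_i\mid\mathcal T]$. For $i\ne i'$, conditional independence gives
$$\mathbb E\langle\mu_i,\mu_{i'}\rangle=\mathbb E\langle g_i,g_{i'}\rangle=0.$$
Write $\mathbf g$ and $\boldsymbol\mu$ for the concatenated vectors. Let $\mathbf e(\mathcal T)$ be a unit vector in the direction of $\boldsymbol\mu$, extended measurably to all possible transcripts. By Jensen's inequality,

$$\mathbb E\Big|\sum_i\mu_i\Big|^2=\mathbb E|\boldsymbol\mu|^2\le\mathbb E\langle\mathbf g,\mathbf e(\mathcal T)\rangle^2.$$

Fix a sequence $l$ of $M$ labels. Run the procedure as if these labels had won, reading the true key of each. Call the resulting transcript $\mathcal T_l$, and set $Z_l=\langle\mathbf g,\mathbf e(\mathcal T_l)\rangle$. If a label is missing from its list, set $Z_l=0$.

This run, together with $Z_l$, makes at most $Mq+1$ adaptive linear measurements of $\mathbf g$. After Gram–Schmidt orthonormalization, each new measurement is a standard Gaussian independent of the earlier ones. Hence $Z_l^2$ is stochastically dominated by $\chi^2_{Mq+1}$, and $\mathbb Ee^{Z_l^2/4}\le2^{(Mq+1)/2}$. The true transcript is one of the $\mathcal T_l$, so

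$$\mathbb E\langle\mathbf g,\mathbf e(\mathcal T)\rangle^2\le\mathbb E\max_lZ_l^2\le4\ln\big(L^M2^{(Mq+1)/2}\big).\qquad\blacksquare$$

## B Analysis of the lower bound

### B.1 The mask

**Proof of Lemma 3.3.** Averaging over $1\le i\le N$ in the definition of $r_n$ and using regularity gives
$$\sigma|\langle g_{n,0},e\rangle|\le r_n(e)+|e|.$$
It follows that $\|e\|_g\le2S_1(e)+|e|\le3\nu(e)$. The remaining claims in parts 3 and 4 follow from $S_1(e)\le2\|e\|_g\le4\sigma\sqrt D|e|$ and $\sigma J\le\eta$.

Call leaf $n$ *quiet* at $y$ if $n=N$ or $r_n(y)\le(2J+1)\rho(y)$. A quiet leaf has absolute value at most $(2J+4)\rho\le3J\rho$.

By induction, $|\Psi_I|\le3J\rho$ whenever the last leaf of $I$ is quiet. Indeed, $I_1$ has the same last leaf as $I$. The half $I_0$ has positive weight only if $\lambda_I<1$, and then its last leaf is quiet. Applying this to the root proves part 1.

For part 2, differentiate (1):
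$$\Psi_I'=(1-\lambda_I)\Psi_{I_0}'+\lambda_I\Psi_{I_1}'+\lambda_I'(\Psi_{I_1}-\Psi_{I_0}).$$
If $\lambda_I'\ne0$, then $S_n\le(2J+1)\rho$, so the last leaves of both halves are quiet. The final term is therefore at most
$$6J\big(2\|e\|_g+(2J+1)|\rho'|\big)$$
in absolute value. Each leaf has derivative within $\|e\|_g$ of $\langle v,e\rangle$. Induction over the $J$ levels finishes the proof. $\blacksquare$

**Proof of Lemma 3.4.** We may fix the algorithm's random coins. Note that $Q<N-1$.

*The last class is not reached.* Suppose that $r_n(y)<\rho(y)$ for all $n\ge s$. Near $y$, replacing these $r_n$ by zero changes neither $\nu$ nor any $\lambda_I$. After the replacement, all leaves beyond $s$ have zero weight, so the answer depends only on the classes $n\le s$.

Consider the run in which query $s$ is always answered with this replacement. In that run, query $y_s$ is independent of the functions $r_n$ with $n\ge s$. The probability that $r_n(y_s)\ge\rho(y_s)$ for some $s\le Q$ and $n\ge s$ is thus at most
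$$2N^3e^{-1/(4\sigma^2)}=e^{-\Omega(J^2)}.$$
Outside this event, the run agrees with the true run, and every query has $r_{N-1}<\rho$.

*Each query needs few selections.* To evaluate $\Psi^\circ$ near $y$, start at the root. At a node of depth $h$, read $S_n(y)$.

- If $S_n(y)>(2h+1)\rho(y)$, only the right half matters near $y$. Continue there.
- Otherwise, every switch inside the right half vanishes near $y$, because its threshold is at least $2h+2$. The right half then equals its first leaf. Read that leaf and continue in the left half.

Reading $S_1$ as well gives $\nu$. This uses at most $2J+2$ readings. Each selects a vector $a$, either from the list $\{\pm(a_{n',i}-a_{n',0}):n'\ge n\}$ or from a singleton list $\{a_{n,0}\}$. Give $a$ the key $\langle a,y\rangle$ for value queries, and the key $(\langle a,y\rangle,a)$ for first-order queries. By (F3), the largest keys determine the answer. Let $\mathcal T$ be the transcript of all selections. It is a function of the $a_{n,i}$ alone, and it determines every query.

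*The transcript says little about $v$.* Split the $g_{n,i}$ into two types, those with $i=0$ and those with $i\ge1$. Given $v$ and all vectors of one type, every key is affine in a single vector of the other type. Lemma A.1 then applies with $M=(2J+2)Q$ and $L\le3N^2$. Jensen's inequality removes the conditioning on the other type. Adding the two types gives

$$\mathbb E\Big|\mathbb E\Big[\sum_{n,i}g_{n,i}\,\Big|\,\mathcal T,v\Big]\Big|^2=O(QqJ^2).$$

The law of $\mathcal T$ given $v$ has density

$$p_v(\mathcal T)=\mathbb E_{v=0}\Big[\exp\Big(\sigma^{-2}\sum_{n,i}\big(\langle v,a_{n,i}\rangle-\tfrac12|v|^2\big)\Big)\,\Big|\,\mathcal T\Big]$$

with respect to its law at $v=0$. For almost every transcript, this is a smooth function of $v$, since it is an everywhere finite Laplace transform times a Gaussian factor. Its logarithmic gradient is
$$\nabla_v\ln p_v=\sigma^{-1}\,\mathbb E\Big[\sum_{n,i}g_{n,i}\,\Big|\,\mathcal T,v\Big].$$
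Apply the log-Sobolev inequality for each transcript and integrate. We obtain

$$I(v;\mathcal T)\le\frac1{2D}\mathbb E|\nabla_v\ln p_v|^2=O\Big(\frac{QqJ^2}{\sigma^2D}\Big)=O\Big(\frac{\eta^2D}{J}\Big).$$

If $v$ were independent of $\mathcal T$, some query would satisfy $|\langle v,y\rangle|\ge\eta\rho(y)$ with probability at most
$$2Qe^{-\eta^2D/2}\le e^{-\eta^2D/4},$$
because $\eta^2D\ge J^2$. By Fano's inequality, the true probability is $O(1/J)$. Together with the first step, this proves the lemma. $\blacksquare$

### B.2 The chain

**Proof of Lemma 3.5.** Induction in (2) gives $0\le A_I\le E_j$ for intervals of length $2^j$. Hence $B\ge-E_H\ge-64JT$. The coefficient of $\ell_t$ in (2) is

$$c_t=3+\frac{A_{I_1}+E_{j-1}-A_{I_0}}{R_j+\xi}\in[3,4J].$$

Let $\pi_t$ be the product of the weights $w$ or $1-w$ along the path from the root to node $t$. These products sum to one on each level. The chain rule gives

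$$B'=\sum_j|x_j|'-\sum_t\pi_tc_t\ell_t'.\tag{4}$$

Since $|\kappa_t'|\le4|e_y|/(\eta\rho)$, we have
$$|\ell_t'|\le\sqrt2\,|e_{j(t)}|+4J^{-5}|e_y|/\rho.$$
This proves part 1. It also shows that $\ell_t$ is 2-Lipschitz.

For part 2, evaluate (2) at a checkpoint, along the path to its leaf. At a left turn, $\ell_t\le\xi$, so $A_I=A_{I_0}+O(J\xi)$. At a right turn, $|\ell_t-R_j|\le\xi$, so
$$A_I=A_{I_1}+3R_j+E_{j-1}+O(J\xi).$$
The main terms and the block norms are nonrandom, and the total error is $O(J^2\xi)\le1$.

For part 3, walk down from the root. At node $t$, with $j=j(t)$, use the first applicable rule below. All derivative estimates hold throughout the ball $|z'-z|\le2\delta_0$.

Each turn below has weight at least $1-\xi$ on this ball. The current node therefore has $\pi_t\ge1-J\xi$. Along a unit direction in block $j$, the other nodes contribute $O(J^2\xi)$ to (4).

**(a)** If $|x_j-R_ju_t|\le\xi/4$, turn right.

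**(b)** If $\ell_t(z)\ge10\delta_0$, stop and take $e$ in block $j$, pointing toward $R_ju_t$. The tent $\ell_t$ is positive on the ball, and (F2) gives $\ell_t'\ge1-O(\delta_0/\xi)$. By (4), $B'\le1-3+O(1/J)\le-1$.

**(c)** If $|x_j|>\xi/4$, stop and take $e=-x_j/|x_j|$ in block $j$. By (F2), $|x_j|'\le-1+O(\delta_0/\xi)$.

The expression inside the positive part of $\ell_t$ is concave in block $j$. It is at least $-13\delta_0$ at $x_j'-x_j$, and at most $14\delta_0$ at $x_j'$. Applying (F2) to its negative gives $\ell_t'\ge-O(\delta_0/\xi)$. Thus $B'\le-1+O(1/J)\le-\frac12$.

**(d)** Otherwise, turn left. In this case $\kappa_t(y)<1$, since $\kappa_t(y)=1$ would give
$$\ell_t(z)\ge\xi-10\delta_0-\sqrt2\,\xi/4>10\delta_0.$$

If the walk reaches a leaf $s$, then $|x-p_s|\le J\xi\le\frac12$. If also $s<T-1$, the walk turned left at node $s+1$, so $\kappa_{s+1}(y)<1$. $\blacksquare$

### B.3 Stationary points of the hard function

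**Proof of Lemma 3.6.** The supports of the $\alpha_t$ are well separated, so at most one summand of (3) is active near any point. We drop its subscript. On its support, Lemma 3.5 gives $|B-b|=O(J^2)$. On the support of $\chi$, we have $\rho\le3W$ and hence $|\Psi|=O(JW)$.

The product rule and Lemmas 3.3 and 3.5 now give the Lipschitz constant $O(J^3W)\le J^4W$. Direct substitution gives $f(0)=0$. The sum in (3) is at least $-1-O(J^2)(|y|-\frac14)_+$, so $f\ge B-1\ge-J^2T$.

Now fix $z=(x,y)$ with $|x-p_{T-1}|>\frac12$. Call $z$ *masked at $t$* if $|x-p_{t-1}|\le\frac52$ and $\nu_t(y)\le\frac32W$. In each of three cases we find one direction that descends at every $z'=(x',y')$ with $|z'-z|\le2\delta_0$.

**Case 1: $z$ is not masked, and $|y|\ge\frac12$.** Take $e=(0,-y)$.

By (F2), the term $J^3(|y|-\frac14)_+$ has derivative at most $-J^3|y|/2$. The terms $B+\alpha(\bar\rho-1)(B-b)$ have derivative $O(J^2|y|)$. Since $\nu\le W$ on the unit ball, (F2) also gives

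$$\nu'(y';-y)\le W-\nu(y').\tag{5}$$

Hence $\omega'\le0$.

The mask term vanishes near $z'$ unless $|x'-p_{t-1}|\le2$ and $\nu(y')\le3W$. Suppose both hold. As $z$ is not masked, we have $\nu(y)>\frac32W$, so $\nu(y')\ge1.4W$. Also $\nu(y)\le4W$ and $\alpha=1$. By (5), the wall $J^3\alpha\omega$ has derivative at most $-0.4J^3W$. By Lemma 3.3,
$$\chi'=O(1),\qquad \Psi=O(JW),\qquad \Psi'=O(J^3W).$$
The mask term therefore has derivative $O(JW)$, which the wall dominates.

In all, $f'(z';e)\le-|e|$.

**Case 2: $z$ is masked at $t$, with $|x-p_{t-1}|\le\frac12$ and $\kappa_t(y)<1$.** Take $e=(0,-v)$.

On the ball, $\alpha=\beta=\chi=1$ and $|\langle v,y'\rangle|\le3\eta\rho(y')$. The derivatives of $(|y|-\frac14)_+$, $\rho$, $\bar\rho$ and $\nu$ are therefore $O(\eta)$. Lemma 3.3 gives $\Psi'=-|v|^2+O(J^3\eta)$, and Lemma 3.5 gives $\bar\rho B'=O(J^{-3})$. Thus

$$f'(z';e)=-J^{-2}|v|^2+O(J^{-3})\le-\tfrac1{10}J^{-2}|e|.$$

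**Case 3: all other points.** If $z$ is not masked, then $|y|<\frac12$. Hence $\nu_t(y)\le W$, which forces $|x-p_{t-1}|>\frac52$ for every stage $t$. If $z$ is masked, it fails the conditions of Case 2. Either way, the second alternative in Lemma 3.5(3) is excluded. We obtain a unit vector $e=(e_x,0)$ with $B'\le-\frac12$ on the ball.

If $z$ is not masked, the sum in (3) vanishes on the ball, so $f'\le-\frac12$. If $z$ is masked, then $\alpha=\chi=1$ and $\bar\rho=\rho$ on the ball, so

$$f'=\rho B'+J^{-2}\beta'\Psi\le-\frac\rho2+\frac{3\rho}{J}\le-\frac14.$$

In every case, (F1) shows that all elements of $\partial_{\delta_0}f(z)$ have norm greater than $J^{-3}$. $\blacksquare$

### B.4 Query complexity

**Proof of Theorem 3.7.** We first bound the complexity of the random function (3).

*Hidden stages.* Let $f_t$ be obtained from $f$ by three changes: set $\ell_s=0$ for $s\ge t$, delete the summands with index $s>t$, and replace $\Psi_t$ by $\Psi_t^\circ$. Let $f_T=f$. A query to $f_t$ can be answered from the stages before $t$ and one query to $(\Psi_t^\circ,\nu_t)$.

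Say that $z$ *hits* $u_s$ if $|\langle u_s,x_{j(s)}\rangle|>\frac12|x_{j(s)}|$. If it does not, then, with $j=j(s)$,

$$\|x_j-R_ju_s\|_{u_s}\ge R_j,\qquad |x-p_s|\ge|x_j-R_ju_s|\ge\tfrac{\sqrt3}2R_j>4.\tag{6}$$

Consequently $f=f_t$ near $z$, provided that $z$ hits no $u_s$ with $s\ge t$ and $y$ solves no mask $s\ge t$.

*An auxiliary run.* Take an algorithm that makes fewer than $(T-1)Q/2$ queries, and regard its output as one further query. Keep a counter $t$, initially 1. When a query solves mask $t$, increase the counter by one. Then answer the query using $f_t$, with the current value of $t$.

A query issued while the counter equals $t$ depends only on the coins, the stages before $t$, and mask $t$. Call it *lucky* if it hits some $u_s$ with $s\ge t$, or solves some mask $s>t$. There are at most $4^J$ queries and $2^J$ stages. By independence, the probability that some query is lucky is at most

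$$8^J\Big(2e^{-D/8}+2e^{-\eta^2D/2}+2Ne^{-1/(4\sigma^2)}\Big)=e^{-\Omega(J^2)}.$$

If no query is lucky, the auxiliary run equals the true run. Suppose further that all masks are regular and that the output is stationary. By Lemma 3.6 and (6), the output hits $u_{T-1}$. The counter must therefore have reached $T$ before the output was produced.

*Adding the costs.* Call stage $t$ *short* if it is completed with fewer than $Q$ queries issued while the counter equals $t$. Condition on the coins and the earlier stages. Until mask $t$ is solved, the run is an algorithm for that mask, whose first query is the one that completed stage $t-1$, if any. By Lemma 3.4, the stage is short with probability at most $1/10$.

Reaching $T$ within the budget requires more than half of the stages to be short. By Markov's inequality, this has probability at most $1/5$. All masks are regular with probability $1-e^{-\Omega(J^2)}$. So there is a regular instance on which the algorithm succeeds with probability less than $1/2$.

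*Parameters.* Let $J=\lceil C_1\Lambda\rceil$ for a large absolute constant $C_1$, and set

$$D=\Big\lfloor\frac d{J+1}\Big\rfloor,\qquad \sigma=J^{-7}\min\Big\{1,\frac{G}{8\epsilon\sqrt D}\Big\}.$$

Let $T$ be the largest power of two not exceeding $\Delta/(J^{18}\delta\epsilon)$. If $C$ is large enough, all the earlier parameter conditions hold, $Q\ge2$, and $J^7W\epsilon\le G$. Define

$$\tilde f(z)=J^{16}\delta\epsilon\,f(\delta_0z/\delta),$$

taken to be constant in any unused coordinates. By Lemma 3.6, $\tilde f$ satisfies Assumption 3.2. Its $(\delta,\epsilon)$-stationary points correspond to the $(\delta_0,J^{-3})$-stationary points of $f$. Finally,

$$\frac{(T-1)Q}2\ge J^{-O(1)}\,\frac{\Delta}{\delta\epsilon}\cdot\frac dq\,\min\Big\{d,\frac{G^2}{\epsilon^2}\Big\}.$$

Taking $q=1$ and $q=D+1\le d$ gives the two bounds. $\blacksquare$

## C Analysis of level-set search

**Proof of Lemma 3.10.** Suppose the origin is not stationary. Then some unit vector $v^*$ satisfies $\langle g,v^*\rangle\le-\epsilon$ for all $g\in\partial_1f(0)$. Let $V$ be the ball of radius $\epsilon/8$ about $v^*/4$. It lies in the initial set $K$, and $\langle g,v\rangle\le-\epsilon/8$ for all $v\in V$ and $g\in\partial_1f(0)$.

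Consider a trial that does not return at Step 1. Since $|u|\le\frac12$ and $\|\Sigma^{1/2}\|\le\frac12$, the function $F$ is 1-Lipschitz. Moreover,
$$F(1,0)-F(0,0)>\epsilon/16.$$
Let $U$ be the convex set of points within distance $\frac12$ of $[0,1]\times\{0\}$. On $U$, the function $F$ is nonincreasing along $\bar v$ for each $v\in V$. By (F5), $|\bar v|\le d+1$ for $v\in K$.

Fix a failure parameter $p'$. Use $O(\theta^{-4}\log(1/p'))$ samples for each estimate in Step 3, which gives accuracy $\theta^2/4$. Use $O(d^2\theta^{-2}\log(1/p'))$ samples in Step 5. The summands there are sub-Gaussian, so for each fixed $v\in K$,

$$|\hat m-m|\le\theta/100,\qquad |\langle\hat m-m,\bar v\rangle|\le\theta/100.\tag{7}$$

Each of these estimates fails with probability at most $p'$.

*Cuts preserve descent directions.* Let $v\in V\cap K$. Pair $\gamma$ with its reflection across $\bar v^\perp$. If $\tau|\gamma|\le\frac14$, both sample points lie in $U$. Monotonicity then makes their joint contribution to $\langle m,\bar v\rangle$ nonpositive. Bounding the remaining contribution by the Cauchy–Schwarz and Markov inequalities gives

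$$\langle m,\bar v\rangle\le4\tau_0(d+1)^{3/2}\le\theta/100.$$

A cut is made only if $|\hat m|\ge\theta/3$. On the event (7), we then have $\langle\hat m,\bar v\rangle\le\theta/50<|\hat m|/10$, so $v$ survives.

*Cuts reduce the volume.* Write $\hat m=(\hat m_0,\hat m_1)$ and $w=\Sigma^{-1/2}(v-u)$. A cut has $\hat m_0\ge-|\hat m|/100$, and it removes the points with
$$\langle\hat m_1,w\rangle>|\hat m|/10-\hat m_0.$$
If $\hat m_0>|\hat m|/10$, these include a halfspace through the centroid. Otherwise $|\hat m_1|\ge0.99|\hat m|$, and the right side is at most $0.12|\hat m_1|$. By (F5), either case removes a fraction at least $1/e-0.12>1/5$ of the volume.

*Cuts are frequent.* Let $Z_\tau\sim\mathcal N(z,(\tau_0^2-\tau^2)I)$. We have
$$m=\tau\nabla_zP,\qquad |m|\le\tfrac12,\qquad |\partial_s^2P|\le\tau^{-2}.$$
The heat equation gives

$$\mathbb E\,m(Z_\tau,\tau)=\frac\tau{\tau_0}\,m(z,\tau_0),\tag{8}$$

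$$P(1-P)(z,\tau_0)=\mathbb E\,P(1-P)(Z_{\tau_1},\tau_1)+2\int_{\tau_1}^{\tau_0}\mathbb E|m(Z_\tau,\tau)|^2\,\frac{d\tau}\tau.\tag{9}$$

The first term on the right of (9) is at most the probability that $c$ separates the values of $F$ at two independent samples from $\mathcal N(Z_{\tau_1},\tau_1^2I)$. Its average over $c$ is $O(\tau_1\sqrt d/\epsilon)$. Sum this over the $O(1/(\theta\tau_0))$ grid points and apply Markov's inequality. With probability at least $0.9$, the term is at most $1/10$ at every grid point.

At the two ends of the segment, $P$ is below $0.1$ and above $0.9$, so the bisection is well defined. If its estimates are accurate, the derivative bounds show that the point $z=(s,0)$ it finds satisfies
$$|P(z,\tau_0)-\tfrac12|\le\theta,\qquad m_0(z,\tau_0)\ge-2\theta.$$
The left side of (9) is then at least $1/5$. For the random pair $(Z,\tau)$ of Step 4, equations (9) and (8) give

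$$\mathbb E|m|\ge2\,\mathbb E|m|^2\ge\frac1{10\ln(\tau_0/\tau_1)}=1000\,\theta,\qquad \mathbb E\,m_0\ge-2\theta.$$

Thus $\mathbb E\phi(m)\ge8\theta$. Since $\phi(m)\le1$, we have $\phi(m)\ge\theta$ with probability at least $7\theta$. Step 4 ends the trial with probability at most $16\tau_0^2(d+1)\le\theta$. For small $p'$, each trial therefore makes a cut with conditional probability at least $\theta$.

*Termination.* After $O(d\log(4/\epsilon))$ cuts, the volume of $K$ is at most half that of $V$. Run

$$n=O\big(\theta^{-1}(d\log(4/\epsilon)+\log(1/p))\big)$$

trials. By a Chernoff bound, except with probability $p/2$, the algorithm either returns or makes that many cuts.

Each fixed $v\in V$ is removed with probability at most $np'$. By Fubini's theorem and Markov's inequality, half of $V$ is removed with probability at most $2np'$. Choosing $p'=p\theta/(4n)$ bounds the total failure probability by $p$. The number of values used is $d^3\operatorname{polylog}(d/(\epsilon p))$. $\blacksquare$

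**Proof of Theorem 3.11.** Run Algorithm 1 at the current point. If it returns a point, move there and repeat. Otherwise, output the current point.

In the original units, each move lowers $f$ by at least $\delta\epsilon/16$. There are therefore at most $M=1+16\Delta/(\delta\epsilon)$ calls. Apply Lemma 3.10 with $p=1/(3M)$. With probability at least $2/3$, no call fails at a nonstationary point, and the output is $(\delta,\epsilon)$-stationary. $\blacksquare$
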